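# Minimax Rates for Agnostic Linear Prediction over $\ell_q$ Balls with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider linear prediction with inputs in the unit ball of $\ell_p$, where $1<p<2$, and weights in the unit ball of the dual space $\ell_q$. Empirical risk minimization and mirror descent reach excess risk $\epsilon$ from $O(\epsilon^{-q})$ examples in any dimension. This rate agrees with the Rademacher complexity of the class and with its online regret. Is it also the minimax rate? We show that the answer depends on the loss. Let $\tau$ be the scale at which the modulus of smoothness of a convex Lipschitz loss equals $\epsilon$. We give a one-pass learner that needs
$$O\big(\epsilon^{-2}\tau^{2-q}+\epsilon^{1-q}\tau^{-1}\big)$$
examples, and we prove a matching lower bound for all learners under mild conditions on the loss. For the square and logistic losses, the sample complexity is $\Theta(\epsilon^{-(q+2)/2}+\epsilon^{-(q-1/2)})$. Three consequences follow. First, the classical rate can be improved exactly when the loss is uniformly differentiable. Second, no proper learner and no online regret bound attains the improvement. Third, the same rates hold for matrices under Schatten norm constraints.

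## 1. Introduction

*Agnostic linear prediction* asks for a predictor whose risk is close to that of the best linear function of bounded norm, with no assumption on how labels are generated. Suppose that inputs are bounded in $\ell_p$ and weights are bounded in $\ell_q$, where $1/p+1/q=1$. For $2\le p<\infty$, the dimension-free sample complexity is $O(\epsilon^{-2})$. For $1<p<2$, the inputs are approximately sparse and the weights may be dense. This models problems in which each example has few active features, while many rare features each carry a little signal. In this regime the classical sample complexity is $O(\epsilon^{-q})$, with $q>2$.

Several facts make this rate look final. The Rademacher complexity of the class is of order $n^{-1/q}$. So are its optimal average regret in online learning and the optimal error of stochastic convex optimization over its weights. However, none of these facts is a lower bound for a learner that faces one fixed loss, such as the logistic loss, and may return any predictor.

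This paper determines the minimax rate of that problem. The rate is governed by the *modulus of smoothness* of the loss, and it is polynomially faster than $n^{-1/q}$ for every loss with a Lipschitz derivative. Our learner fits a coarse predictor, deliberately overfits its residuals at several scales, and adds a small multiple of each overfitted function. Our lower bound hides rare inputs with fixed labels among more frequent inputs with noisy labels, so that the learner cannot tell which examples are worth memorizing.

Section 2 defines the problem and discusses earlier work. Section 3 states the upper and lower bounds, and Section 4 derives their consequences. Section 5 concludes. The appendices contain the full proofs. Table 1 lists the rates for common losses.

| Loss | Modulus | Previous upper bound | Minimax sample complexity (Corollary 4) |
|---|---|---|---|
| absolute, pinball, hinge | $t$ | $\epsilon^{-q}$ | $\epsilon^{-q}$ |
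| $\lvert a-y\rvert^r$, $1<r<2$ | $t^r$ | $\epsilon^{-q}$ | $\epsilon^{-2-(q-2)/r}+\epsilon^{-(q-1)-1/r}$ |
| square, logistic, Huber, squared hinge | $t^2$ | $\epsilon^{-q}$ | $\epsilon^{-(q+2)/2}+\epsilon^{-(q-1/2)}$ |

*Table 1: Dimension-free sample complexity for $2<q<\infty$, up to constant factors. The entry for the absolute loss was known.*

## 2. Formal problem definition and assumptions

Fix $p\in(1,2)$ and $q=p/(p-1)$. The input space and the reference class are
$$\mathcal X=\{x\in\mathbb R^d:\|x\|_p\le1\},\qquad \mathcal F=\{x\mapsto b+\langle w,x\rangle:\ |b|\le1,\ \|w\|_q\le 1\}.$$
Let $\mathcal Y$ be a label space and $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$ a loss. For a distribution $P$ on $\mathcal X\times\mathcal Y$ with $\mathbb E\,\ell(0,Y)<\infty$, the risk of $g:\mathcal X\to\mathbb R$ is $L(g)=\mathbb E\,\ell(g(X),Y)$. A learner maps $n$ independent examples from $P$, and possibly a random seed, to a measurable function $\hat g$. It is *proper* if $\hat g\in\mathcal F$ always. We study
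$$\mathcal M_n=\sup_{d}\ \inf_{\hat g}\ \sup_P\ \Big\{\mathbb E L(\hat g)-\inf_{f\in\mathcal F}L(f)\Big\},\qquad N(\epsilon)=\min\{n\geq 1:\mathcal M_n\le\epsilon\}.$$

For a convex function $\varphi$, write $\Delta_t\varphi(a)=\frac12\big(\varphi(a+t)+\varphi(a-t)\big)-\varphi(a)$. The *modulus of smoothness* of the loss and its inverse are
$$\omega(t)=\sup_{a\in\mathbb R,\ y\in\mathcal Y}\Delta_t\ell(\cdot,y)(a),\qquad \tau(\epsilon)=\max\{t\in[0,1]:\omega(t)\le\epsilon\}.$$
Our bounds are stated in terms of
$$\Psi(\epsilon)=\frac{1}{\epsilon^{2}\,\tau(\epsilon)^{q-2}}+\frac{1}{\epsilon^{q-1}\,\tau(\epsilon)}.$$

**Assumptions.** Throughout, $\ell(\cdot,y)$ is convex and 1-Lipschitz, and $\ell'$ denotes its right derivative. Thus $\omega(t)\le t$, and $\tau(\epsilon)\ge\epsilon$ for $\epsilon\le1$. The upper bound needs nothing more.

For the lower bounds, call the loss *nondegenerate* if there is $c_0\in(0,1]$ such that:

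- **(N1)** There are labels $y_+,y_-$ such that, on $[-3/4,3/4]$, the slope of $\ell(\cdot,y_+)$ is at most $-c_0$ and the slope of $\ell(\cdot,y_-)$ is at least $c_0$.
- **(N2)** For every $t\in(0,1/10]$, there are $a\in[-1/2,1/2]$ and a label $y_0$ with $\Delta_t\ell(\cdot,y_0)(a)\ge c_0\,\omega(t)$.

The first condition says that labels can pull the prediction in both directions. The second says that the modulus is visible at predictions that the class can make.

A *location loss* is a loss $\ell(a,y)=\varphi(a-y)$ with $\mathcal Y=\mathbb R$ and $\varphi(s)\to\infty$ as $|s|\to\infty$. Every location loss is nondegenerate: take $y_\pm$ far from the origin in (N1), and translate the label in (N2).

The losses $|a-y|^r$ with $\mathcal Y=[-1,1]$, and the squared hinge loss with $\mathcal Y=\{\pm1\}$, also fit this framework. Continue them linearly in $a$ outside $[-2,2]$. This does not change $\mathcal M_n$, because $\mathcal F$ predicts in $[-2,2]$ and clipping to that interval increases neither version of the loss. Then divide by the Lipschitz constant.

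### 2.1 Prior art

The rate $n^{-1/q}$ goes back to mirror descent (Nemirovski and Yudin, 1983). It also follows for empirical risk minimization from the fact that $\ell_p$ has type $p$. Gurvits (2001) and Mendelson and Schechtman (2004) relate type to the fat-shattering dimension of linear functionals. Matching lower bounds are known for stochastic and online convex optimization, where the adversary chooses the convex objective (Nemirovski and Yudin, 1983; Srebro et al., 2011). They are also known for the absolute loss, through fat shattering; see Sridharan (2012).

The closest work is that of Rakhlin et al. (2017), on the square loss and classes with empirical entropy of order $\epsilon^{-q}$. For $q>2$ they prove the upper bound $n^{-1/q}$. Their Theorem 7 gives the lower bounds $n^{-2/(q+2)}$ and $n^{-1/(q-1)}$, by a construction on unit vectors that adapts to $\mathcal F$. For our class, we improve their upper bound for every $q>2$ and their lower bound for every $q>3$. In online regression, including the variant where inputs are announced in advance, the exponent $1/q$ is known to be tight (Rakhlin and Sridharan, 2014; Jia et al., 2025).

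Improper learners are known to help in finite-dimensional logistic and least squares regression (Foster et al., 2018; Mourtada and Gaïffas, 2022; Vaškevičius and Zhivotovskiy, 2023). There, they improve the dependence on the norm or on the dimension in parametric bounds. We know of no earlier distribution-free and dimension-free bound of order $o(n^{-1/q})$ for $\mathcal F$ under any loss in Table 1.

Our proofs use several known tools. The learner combines online gradient descent (Zinkevich, 2003), fitting of pseudo-residuals (Friedman, 2001), and averaged constant-step least mean squares (Widrow and Hoff, 1960; Bach and Moulines, 2013). Running one learner per scale is in the spirit of algorithmic chaining (Gaillard and Gerchinovitz, 2015). We treat a general convex loss as an inexactly smooth one, following Devolder et al. (2014). Our feature map rests on the splitting by magnitude used in real interpolation (Bergh and Löfström, 1976).

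The lower bounds use Assouad's method (see Tsybakov, 2009) and the device of labeling finitely many inputs at random, so that unseen labels are independent of the learner. For that device see Devroye et al. (1996, Chapter 14), and Tolstikhin and Lopez-Paz (2016) for fixed finite populations.

## 3. Main results

We first describe the learner and its guarantee. We then show that both terms of $\Psi$ are necessary.

### 3.1 Minimax upper bounds

For $x\in\mathcal X$ and an integer $i\ge0$, let $x^{(i)}$ keep the entries of $x$ whose magnitude lies in $(2^{-i-1},2^{-i}]$, and set the others to zero. Define
$$\Phi(x)=\frac1{\sqrt2}\Big(1,\ \big(2^{i(1-p/2)}x^{(i)}\big)_{i\ge0}\Big).$$
This is an element of the Hilbert space $\mathbb H=\mathbb R\oplus\bigoplus_{i\ge0}\mathbb R^d$. For $h\in\mathbb H$ we write $h(x)=\langle h,\Phi(x)\rangle$.

Given $\epsilon\in(0,1]$, put $\tau=\tau(\epsilon)$ and $m=\lceil\Psi(\epsilon)\rceil\geq 2$. Let $\gamma_k=2^{-k}\tau$, and let $J\ge0$ be the largest integer with $\gamma_J\ge\epsilon$. For $1\le k\le J$, set
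$$\eta_k=\min\Big\{\frac12,\frac{\gamma_k^{-q}}{m}\Big\},\qquad \nu_k=\gamma_k^2+\frac{\gamma_k^{2-q}}{m},$$
$$\pi_k=2^{-k/4}+2^{-(J-k)(q-2)/2},\qquad \alpha_k=\frac{\nu_k}{32\,\Pi\,\epsilon\,\pi_k}.$$
Here $\Pi=\sum_{k\ge1}2^{-k/4}+\sum_{k\ge0}2^{-k(q-2)/2}$ depends only on $q$, and $\sum_k\pi_k\le\Pi$.

**The learner** uses two samples $(X_i,Y_i)_{i\le m}$ and $(X_i',Y_i')_{i\le m}$.

1. Starting from $g_1=0$, run $g_{i+1}=g_i-\epsilon\,\ell'(g_i(X_i),Y_i)\Phi(X_i)$. Draw $g$ uniformly from $g_1,\dots,g_m$, and define the residual $r(x,y)=-\ell'(g(x),y)$.
2. For each $1\le k\le J$, starting from $\psi_{k,1}=0$, run
$$\psi_{k,i+1}=\psi_{k,i}+\eta_k\big(r(X_i',Y_i')-\psi_{k,i}(X_i')\big)\Phi(X_i'),$$
and let $\bar\psi_k=\frac1m\sum_{i=1}^m\psi_{k,i}$.
3. Return $\hat g=g+\sum_{k=1}^J\alpha_k\bar\psi_k$.

The vector $\Phi(x)$ has only one more nonzero entry than $x$. The learner therefore makes one pass over the data, with $O(1+\log(1/\epsilon))$ sparse updates per example.

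**Theorem 1.** *There is a constant $C_q$, depending only on $q$, such that for every convex 1-Lipschitz loss, every dimension, every $P$, and every $\epsilon\in(0,1]$,*
$$\mathbb E L(\hat g)-\inf_{f\in\mathcal F}L(f)\le C_q\,\epsilon .$$
*Consequently, $N(\epsilon)=O(\Psi(\epsilon))$, with a constant depending only on $q$.*

**Proof sketch.** Appendix A gives the complete argument.

*Step 1, decomposition into scales.* Every $f\in\mathcal F$ is uniformly within $2\gamma$ of an element of $\mathbb H$ whose squared norm is $O(\gamma^{2-q})$. Hence $f$ is the sum of a coarse part, of increments with amplitudes $O(\gamma_k)$, and of a remainder of size $O(\epsilon)$.

*Step 2, the coarse part.* By convexity, $L(g)-L(f)$ is at most the correlation of $r$ with $f-g$. Gradient descent controls the contribution of the coarse part. The sample is too small to control the increments in the same way.

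*Step 3, the increments.* If an increment correlates with $r$, then so does $\bar\psi_k$ in expectation, even when $\bar\psi_k$ is mostly noise. Adding $\alpha_k\bar\psi_k$ gains an amount linear in $\alpha_k$. Smoothness makes the price of the noise quadratic in the weights, up to $O(\epsilon)$. The weights are chosen so that the gains cancel the contributions of all the increments. ∎

### 3.2 Minimax lower bounds

**Theorem 2.** *Let the loss be nondegenerate, or let it be the hinge loss. There are constants $c,\epsilon_0>0$, depending on $q$ and on the loss, such that for all $\epsilon\le\epsilon_0$,*
$$N(\epsilon)\ge\frac{c}{\epsilon^{q-1}\,\tau(\epsilon)}.$$

**Proof sketch.** Appendix B.2 gives the complete argument. Half of the probability mass is spread over $D\asymp\epsilon^{-q}$ rare inputs with fixed random labels. On these inputs, a member of $\mathcal F$ gains order $\epsilon$ over a constant prediction. The other half is spread over $2n$ frequent inputs whose labels are pure noise. Given that the test input appeared in the sample, the odds that it is rare are at most $4n/D$. When these odds are below a constant times $\epsilon/\tau$, the curvature of the loss on frequent inputs offsets the benefit of memorizing rare ones. ∎

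**Theorem 3.** *Let the loss be nondegenerate, and assume one of the following:*

1. *it is a location loss;*
2. *there is $K_0>1$ such that $\omega(K_0t)\ge 2K_0\,\omega(t)$ for all sufficiently small $t$.*

*Then there are constants $c,\epsilon_0>0$, depending on $q$ and on the loss, such that for all $\epsilon\le\epsilon_0$,*
$$N(\epsilon)\ge\frac{c}{\epsilon^{2}\,\tau(\epsilon)^{q-2}}.$$

**Proof.** See Appendix B.3. ∎

Both lower bounds hold in every dimension $d\ge\epsilon^{-q}$. Combined with Theorem 1, they determine the minimax rate with no logarithmic gap.

**Corollary 4.** *As $\epsilon\to0$, we have $N(\epsilon)=\Theta(\Psi(\epsilon))$ in each of the following cases:*

1. *$q\ge3$ and the loss is nondegenerate;*
2. *$q>2$ and the loss is a location loss;*
3. *$q>2$, the loss is nondegenerate, and $\omega(t)\asymp t^r$ near zero for some $r\in[1,2]$;*
4. *$q>2$ and the loss is the hinge loss.*

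*In particular, the entries of Table 1 hold. For the square and logistic losses,*
$$\mathcal M_n\asymp\begin{cases}n^{-2/(q+2)}&\text{if }2<q\le3,\\ n^{-2/(2q-1)}&\text{if }q\ge3.\end{cases}$$

**Proof.** Write
$$\Psi(\epsilon)=\epsilon^{-q}\Big[(\epsilon/\tau)^{q-2}+\epsilon/\tau\Big],\qquad\text{where }\epsilon/\tau\le1.\tag{1}$$
If $q\ge3$, or if $\tau\asymp\epsilon$, the second term dominates up to a constant, and Theorem 2 matches Theorem 1. This covers cases 1 and 4, and case 3 with $r=1$. In the remaining cases, Theorems 2 and 3 both apply.

It remains to check the losses in Table 1. The absolute, pinball and Huber losses are location losses, with moduli of orders $t$, $t$ and $t^2$. The loss $|a-y|^r$ has an $(r-1)$-Hölder derivative, so $\omega(t)=O(t^r)$, and this order is attained at $a=y=0$. The logistic and squared hinge losses have Lipschitz derivatives and positive curvature near $a=0$. These last three families satisfy (N1) with $y_\pm=\pm1$. ∎

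## 4. Consequences of main results

### 4.1 The classical rate is improvable exactly for uniformly differentiable losses

Call a loss *uniformly differentiable* if $\omega(t)=o(t)$ as $t\to0$.

**Corollary 5.** *For every $q>2$ and every nondegenerate loss, $\mathcal M_n=o(n^{-1/q})$ if the loss is uniformly differentiable, and $\mathcal M_n\asymp n^{-1/q}$ otherwise.*

**Proof.** By Lemma 12, the ratio $\omega(t)/t$ is nondecreasing, and $\epsilon/\tau(\epsilon)$ converges to $\lim_{t\to0}\omega(t)/t$. If this limit is zero, Theorem 1 and (1) give $N(\epsilon)=o(\epsilon^{-q})$. Otherwise, Theorems 1 and 2 give $N(\epsilon)\asymp\epsilon^{-q}$. ∎

Thus the logistic and hinge losses have different minimax exponents on the same class. The contraction inequality for Rademacher averages, which uses only the Lipschitz constant, cannot detect this difference.

### 4.2 Proper learners and regret bounds cannot attain the improvement

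**Theorem 6.** *Assume (N1). There is $c>0$ such that the following hold for every $n$, in sufficiently large dimension.*

1. *Every proper learner has expected excess risk at least $cn^{-1/q}$ under some $P$.*
2. *Every online learner, proper or not, has expected average regret at least $cn^{-1/q}$ against $\mathcal F$ on some sequence of length $n$.*

**Proof.** See Appendix C.1. The argument is the standard one with random labels. ∎

For logistic regression with $q\ge3$, every proper learner therefore needs $\Omega(\epsilon^{-1/2})$ times as many examples as the learner of Theorem 1. This happens although both the class and the loss are convex.

### 4.3 The same rates hold for matrices

**Theorem 7.** *Let inputs and weights be real $d\times d$ matrices, bounded by one in the Schatten $p$-norm and the Schatten $q$-norm respectively, with $\langle w,x\rangle=\operatorname{tr}(w^\top x)$. In the definition of $\Phi$, use singular values in place of magnitudes of entries. Then Theorems 1, 2, 3 and 6, and their corollaries, remain valid.*

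**Proof.** See Appendix C.2. ∎

## 5. Conclusion

We determined the dimension-free minimax sample complexity of agnostic linear prediction over $\ell_q$ balls with $q>2$. The result covers all convex Lipschitz location losses, the classification losses of Table 1, and every nondegenerate loss when $q\ge3$. The loss enters the rate only through its modulus of smoothness. For the square and logistic losses, the optimal learner saves a factor $\epsilon^{-\min\{1,q-2\}/2}$ over every proper learner.

Two questions remain. First, when $2<q<3$, our bounds need not match for a loss that is not a location loss and has an irregular modulus. Does $\omega$ determine the rate there as well? Second, what is the exact dependence on the dimension when $d$ is much smaller than $\epsilon^{-q}$?

## Appendix A. Proofs of upper bounds

### A.1 Approximating the class in a Hilbert space

**Lemma 8.** *We have $\|\Phi(x)\|\le1$ on $\mathcal X$. Let $A=2+2/(1-2^{p-2})$. For every $f\in\mathcal F$ and $\gamma\in(0,1]$, there is $h\in\mathbb H$ with*
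$$\sup_{x\in\mathcal X}|f(x)-h(x)|\le2\gamma,\qquad \|h\|^2\le A\gamma^{2-q}.$$

**Proof.** If $|x_j|\le2^{-i}$, then $2^{i(2-p)}x_j^2\le|x_j|^p$. Hence $\|\Phi(x)\|^2\le(1+\|x\|_p^p)/2\le1$.

Let $f=b+\langle w,\cdot\rangle$. Let $w^{(i)}$ keep the entries of $w$ of magnitude greater than $\gamma2^{-i(p-1)}$, and set
$$h=\sqrt2\,\Big(b,\ \big(2^{-i(1-p/2)}w^{(i)}\big)_{i\ge0}\Big).$$
Then $f(x)-h(x)=\sum_i\langle w-w^{(i)},x^{(i)}\rangle$. Every nonzero entry $x_j$ of $x^{(i)}$ satisfies $2^{-i}<2|x_j|$. Therefore
$$|f(x)-h(x)|\le\gamma\sum_i2^{-i(p-1)}\|x^{(i)}\|_1\le\gamma\,2^{p-1}\|x\|_p^p\le2\gamma .$$

For the norm, note that $2-p=(p-1)(q-2)$. If $w^{(i)}$ keeps entry $j$, then $2^{-i(2-p)}<(|w_j|/\gamma)^{q-2}$. Summing a geometric series for each $j$ gives
$$\sum_i2^{-i(2-p)}\|w^{(i)}\|_2^2\le\frac{1}{1-2^{p-2}}\sum_jw_j^2\Big(\frac{|w_j|}{\gamma}\Big)^{q-2}\le\frac{\gamma^{2-q}}{1-2^{p-2}}.$$
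Since $b^2\le1\le\gamma^{2-q}$, the claim follows. ∎

### A.2 Signal and noise of least mean squares

The first inequality below has no additive sampling error. This is what allows the learner to profit from increments that it cannot estimate.

**Lemma 9.** *Let $(Z,\xi),(Z_1,\xi_1),\dots,(Z_m,\xi_m)$ be independent copies of a random pair in $\mathbb H\times[-1,1]$ with $\|Z\|\le1$. Let $m\ge2$ and $0<\eta\le1/2$. Define*
$$\psi_1=0,\qquad\psi_{i+1}=\psi_i+\eta(\xi_i-\langle\psi_i,Z_i\rangle)Z_i,\qquad\bar\psi=\frac1m\sum_{i=1}^m\psi_i,$$
*and let $S=\mathbb E[\xi\langle\bar\psi,Z\rangle]$. Then $S\ge0$, and:*

1. *for every $h\in\mathbb H$, $\ \big(\mathbb E[\xi\langle h,Z\rangle]\big)^2\le4S\Big(\mathbb E\langle h,Z\rangle^2+\dfrac{\|h\|^2}{\eta m}\Big)$;*
2. *$\mathbb E\langle\bar\psi,Z\rangle^2\le2S+2\eta$.*

**Proof.** Let $v=\mathbb E[\xi Z]$ and $\Sigma=\mathbb E[Z\otimes Z]$, so that $0\preceq\Sigma\preceq I$. Since $\psi_i$ is independent of $(Z_i,\xi_i)$,
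$$\mathbb E\psi_{i+1}=(I-\eta\Sigma)\,\mathbb E\psi_i+\eta v.$$
Thus $\mathbb E\psi_{i+1}=u_i(\Sigma)v$, where $u_i(s)=\eta\sum_{j=0}^{i-1}(1-\eta s)^j$.

Put $\lambda=1/(\eta m)$. For $0<s\le1$ and $0\le i\le m$, the inequality $(1-\eta s)^i\le1/(1+i\eta s)$ gives
$$u_i(s)=\frac{1-(1-\eta s)^i}{s}\ge\frac{i\eta}{1+i\eta s}\ge\frac im\cdot\frac1{s+\lambda}.$$
The resulting bound extends to $s=0$ by continuity. Averaging over $i=0,\dots,m-1$ yields
$$S=\langle v,\mathbb E\bar\psi\rangle\ge\frac{m-1}{2m}\langle v,(\Sigma+\lambda I)^{-1}v\rangle\ge\frac14\langle v,(\Sigma+\lambda I)^{-1}v\rangle\geq 0.$$
The first claim now follows from the Cauchy–Schwarz inequality
$$\langle v,h\rangle^2\le\langle v,(\Sigma+\lambda I)^{-1}v\rangle\,\langle h,(\Sigma+\lambda I)h\rangle.$$

For the second claim, let $a_i=\langle\psi_i,Z_i\rangle$. Then
$$\|\psi_{i+1}\|^2\le\|\psi_i\|^2+2\eta(\xi_i-a_i)a_i+2\eta^2(1+a_i^2).$$
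Sum over $i\le m$, take expectations, and divide by $2\eta m$. Since $\frac1m\sum_i\mathbb E[\xi_ia_i]=S$, we obtain
$$(1-\eta)\,\frac1m\sum_{i=1}^m\mathbb E a_i^2\le S+\eta.$$
Jensen's inequality gives $\mathbb E\langle\bar\psi,Z\rangle^2\le\frac1m\sum_i\mathbb Ea_i^2$, which completes the proof. ∎

### A.3 Proof of Theorem 1

#### A.3.1 Properties of the weights

We first show that
$$\sum_k\alpha_k\le\frac{\tau^2}{32\epsilon},\qquad\sum_k\alpha_k\sqrt{\eta_k}\le\frac{\tau}{32},\qquad\sum_k\frac{\nu_k}{\alpha_k}\le32\,\Pi^2\epsilon.\tag{2}$$
The third inequality is immediate from the definition of $\alpha_k$.

Since $m\ge\epsilon^{1-q}/\tau$ and $\epsilon/\gamma_k\le2^{-(J-k)}$,
$$\frac{\gamma_k^{2-q}}m\le\epsilon\tau\Big(\frac{\epsilon}{\gamma_k}\Big)^{q-2}\le\epsilon\tau\,2^{-(J-k)(q-2)}.\tag{3}$$
Together with $\epsilon\le\tau$ and $\gamma_k^2=4^{-k}\tau^2$, this gives $\nu_k\le\tau^2\pi_k^2$. The first inequality in (2) follows.

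If $q\le3$, the bound $m\ge\tau^{2-q}/\epsilon^2$ gives
$$\gamma_k^2\sqrt{\eta_k}\le\frac{\gamma_k^{2-q/2}}{\sqrt m}\le\epsilon\tau\Big(\frac{\gamma_k}{\tau}\Big)^{2-q/2}\le\epsilon\tau\,2^{-k/2}.$$
If $q\ge3$, the bound $m\ge\epsilon^{1-q}/\tau$ gives
$$\gamma_k^2\sqrt{\eta_k}\le\frac{\gamma_k^{2-q/2}}{\sqrt m}\le\epsilon\tau\Big(\frac{\gamma_k}{\tau}\Big)^{1/2}\Big(\frac{\epsilon}{\gamma_k}\Big)^{(q-3)/2}\le\epsilon\tau\,2^{-k/2}.$$
In both cases, adding (3) shows that $\nu_k\sqrt{\eta_k}\le\epsilon\tau\pi_k^2$. The second inequality in (2) follows.

#### A.3.2 The advantage of the comparator

Fix $f\in\mathcal F$. For $0\le k\le J$, let $h_k$ be given by Lemma 8 at scale $\gamma_k$. The increments $v_k=h_k-h_{k-1}$ and the remainder satisfy
$$\sup_x|v_k(x)|\le6\gamma_k,\qquad\|v_k\|^2\le4A\gamma_k^{2-q},\qquad\sup_x|f(x)-h_J(x)|\le4\epsilon.$$
Because $1/(\eta_km)=\max\{2/m,\gamma_k^q\}$, we have
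$$\mathbb E v_k(X)^2+\frac{\|v_k\|^2}{\eta_km}\le A'\nu_k,\qquad A'=36+8A.$$

Condition on $g$. Let $\mathbb E_g$ denote expectation over the second sample and an independent test pair $(X,Y)$, and abbreviate $r=r(X,Y)\in[-1,1]$. Define
$$S_k=\mathbb E_g[r\,\bar\psi_k(X)],\qquad U=\sum_k\alpha_kS_k,\qquad \Gamma(g)=\mathbb E_g\big[r\,(h_0(X)-g(X))\big].$$
Lemma 9, applied with $Z=\Phi(X)$ and $\xi=r$, shows that $S_k\ge0$ and
$$\mathbb E_g[r\,v_k(X)]\le2\sqrt{S_kA'\nu_k}\le\frac{\alpha_kS_k}2+\frac{2A'\nu_k}{\alpha_k}.$$
By convexity, $L(g)-L(f)\le\mathbb E_g[r\,(f(X)-g(X))]$. Substitute $f=h_0+\sum_kv_k+(f-h_J)$ and use (2) to obtain
$$L(g)-L(f)\le\Gamma(g)+\frac U2+64A'\Pi^2\epsilon+4\epsilon.\tag{4}$$

#### A.3.3 The gain from the correction

Let $\delta=\sum_k\alpha_k\bar\psi_k(X)$, so that $\mathbb E_g[r\delta]=U$. Part 3 of Lemma 12 gives
$$\mathbb E_gL(\hat g)\le L(g)-U+4\epsilon+\frac{4\epsilon}{\tau^2}\,\mathbb E_g\delta^2.$$
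By Minkowski's inequality, Lemma 9, and the Cauchy–Schwarz inequality,
$$\mathbb E_g\delta^2\le\Big(\sum_k\alpha_k\big(\sqrt{2S_k}+\sqrt{2\eta_k}\big)\Big)^2\le4\Big(\sum_k\alpha_k\Big)U+4\Big(\sum_k\alpha_k\sqrt{\eta_k}\Big)^2.$$
Inserting (2), we get
$$\mathbb E_gL(\hat g)\le L(g)-\frac U2+5\epsilon.\tag{5}$$
When we add (4) and (5), the terms in $U$ cancel:
$$\mathbb E_gL(\hat g)-L(f)\le\Gamma(g)+(64A'\Pi^2+9)\,\epsilon.\tag{6}$$

#### A.3.4 The coarse part

Let $r_i=-\ell'(g_i(X_i),Y_i)$. The first stage of the learner satisfies
$$\|g_{i+1}-h_0\|^2\le\|g_i-h_0\|^2-2\epsilon\,r_i\big(h_0(X_i)-g_i(X_i)\big)+\epsilon^2.$$
Sum over $i\le m$ and take expectations. Since $g_i$ is independent of $(X_i,Y_i)$,
$$\mathbb E\,\Gamma(g)\le\frac{\|h_0\|^2}{2\epsilon m}+\frac\epsilon2\le\frac{A\tau^{2-q}}{2\epsilon m}+\frac\epsilon2\le\frac{A+1}2\,\epsilon.$$
Together with (6), this proves the risk bound with $C_q=64A'\Pi^2+9+(A+1)/2$.

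Finally, convexity of $\omega$ gives $\tau(\epsilon/C_q)\ge\tau(\epsilon)/C_q$, and hence $\Psi(\epsilon/C_q)\le C_q^{\,q}\,\Psi(\epsilon)$. Running the learner with parameter $\epsilon/C_q$ shows that $N(\epsilon)\le2\lceil C_q^{\,q}\Psi(\epsilon)\rceil$. ∎

## Appendix B. Proofs of lower bounds

In this appendix, inputs are standard basis vectors $e_j$, and $L(a)$ is the risk of the constant prediction $a$. We bound the minimax risk by its average under a prior on $P$. It therefore suffices to treat deterministic learners.

### B.1 A label distribution that penalizes large moves

Let $|a|\le1/2$ and $0<T\le1/10$. A *triple at $(a,T)$* consists of three label distributions $\mu_0,\mu_+,\mu_-$ whose average losses $\ell_i=\int\ell(\cdot,y)\,\mu_i(dy)$ are finite and satisfy:

- on $[a-2T,a+2T]$, the slope of $\ell_+$ is at most $-c_0$ and the slope of $\ell_-$ is at least $c_0$;
- $\Delta_T\ell_0(a)\ge c_0\,\omega(T)/4$.

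For a nondegenerate loss and any such $T$, the point masses at $y_0,y_+,y_-$ form a triple at the point $a$ supplied by (N2).

**Lemma 10.** *Let $\kappa=c_0/6$. For every triple at $(a,T)$, there are a probability vector $(Q_0,Q_+,Q_-)$ with entries at least $\kappa$ and a number $\theta\in[\kappa c_0\omega(T)/4,\ \omega(T)]$ with the following property. With $\ell_Q=\sum_iQ_i\ell_i$, the function $R(s)=\ell_Q(a+s)-\ell_Q(a)$ satisfies*
$$R(s)\ge\frac{\theta|s|}T\ \text{ for }|s|\ge T,\qquad\quad R(s)\ge\frac{\theta|s|}T-2\theta\ \text{ for all }s.$$

**Proof.** Let $d_i=(\ell_i(a+T)-\ell_i(a-T))/(2T)$. Then $|d_0|\le1$, $d_+\in[-1,-c_0]$, and $d_-\in[c_0,1]$. Take
$$(Q_0,Q_+,Q_-)\ \propto\ \Big(1,\ \frac{2+d_0}{|d_+|},\ \frac2{d_-}\Big).$$
Each of these three numbers is at least one, and their sum is at most $6/c_0$. Hence every $Q_i\ge\kappa$.

Moreover $\sum_iQ_id_i=0$, so $R(T)=R(-T)$. Call this value $\theta$. It equals $\Delta_T\ell_Q(a)$, which lies in the stated interval. Since $R$ is convex and $R(0)=0$, we have $R(s)\ge\theta|s|/T$ for $|s|\ge T$, and $R(s)\ge-\theta|s|/T$ for $|s|\le T$. Both claims follow. ∎

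### B.2 Proof of Theorem 2

#### B.2.1 Hiding rare inputs among frequent ones

**Lemma 11.** *Let $Q$ be a finitely supported label distribution whose atoms have mass at least $\kappa>0$. Let $a\in[-1,1]$, $\zeta\in(0,1]$, $\beta\ge0$ and $\gamma\in(0,1]$. Assume that*
$$\mathbb E_{Y\sim Q}[\ell(a+s,Y)-\ell(a,Y)]\ge\zeta|s|-\beta\qquad\text{for all }s,$$
*and that some atom $y_-$ satisfies $\ell(a-\gamma,y_-)\le\ell(a,y_-)-c_0\gamma$. Let $D=\lfloor\gamma^{-q}\rfloor$. If $1\le n\le\kappa\zeta D/4$, then*
$$\mathcal M_n\ge\frac{\kappa c_0\gamma}2-\beta,$$
*and dimension $2D$ suffices for this bound.*

**Proof.** *The prior.* Put $M=2n$ and work in dimension $M+D\le 2D$. Choose a uniformly random set of $M$ coordinates and call them *frequent*. Call the other $D$ coordinates *rare*, and give each of them a fixed label drawn independently from $Q$.

Under $P$, each frequent input has mass $1/(2M)$ and receives a fresh label from $Q$ at every occurrence. Each rare input has mass $1/(2D)$ and always receives its fixed label.

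*The comparator.* Let $f$ have intercept $a$, weight $-\gamma$ on the rare coordinates labeled $y_-$, and weight zero elsewhere. Since $D\gamma^q\le1$, we have $f\in\mathcal F$. Averaging over the prior,
$$\mathbb E[L(f)-L(a)]\le-\frac{\kappa c_0\gamma}2.\tag{7}$$

*The posterior odds.* Let $\mathcal S$ be the sample and $(X,Y)$ the test pair. Let $E$ be the event that $X$ is rare and occurs in $\mathcal S$. We claim that
$$\mathbb P(E\mid\mathcal S,X)\le\zeta\,\mathbb P(E^c\mid\mathcal S,X).\tag{8}$$
This is trivial if $X$ does not occur in $\mathcal S$. Otherwise, fix a value of $(\mathcal S,X)$ in which $X=e_j$ occurs $k\ge1$ times in the sample. Fix also the types, rare or frequent, of the other coordinates that occur in the sample. There are fewer than $n$ of them. Given these types, the prior odds that $j$ is rare are at most $D/(M-n)=2D/M$.

Given the types, the likelihood of $(\mathcal S,X)$ is a product over the observed coordinates. If the $k$ labels at $e_j$ are not all equal, then $j$ cannot be rare. If they all equal $y$, the factor of coordinate $j$ is
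$$(2D)^{-(k+1)}Q(y)\ \text{ if $j$ is rare},\qquad(2M)^{-(k+1)}Q(y)^k\ \text{ if $j$ is frequent}.$$
Since $M/D\le\kappa\le Q(y)$, the ratio of these factors is at most $(M/D)^2$. The posterior odds are therefore at most $2M/D=4n/D\le\zeta$. Summing over the types of the other observed coordinates proves (8).

*The learner.* Let $W=|\hat g(X)-a|$, which is a function of $(\mathcal S,X)$. Condition on $\mathcal S$, on $X$, and on the set of frequent coordinates. On $E^c$, the label $Y$ has law $Q$, because it is either fresh or a fixed label that was never observed. On $E$, we use the Lipschitz property. This gives
$$\mathbb E[L(\hat g)-L(a)]\ge\mathbb E\big[(\zeta W-\beta)\mathbf 1_{E^c}\big]-\mathbb E[W\mathbf 1_E]\ge-\beta,$$
where the last step uses (8). Subtracting (7) completes the proof. ∎

#### B.2.2 Nondegenerate losses

For small $\epsilon$, Lemma 12 gives $\tau=\tau(\epsilon)\le1/10$ and $\omega(\tau)=\epsilon$. Apply Lemma 10 with $T=\tau$ to the point masses at $y_0,y_+,y_-$. View $Q$ as a label distribution, merging atoms if labels coincide. Set
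$$\zeta=\frac\theta\tau\in\Big[\frac{\kappa c_0\epsilon}{4\tau},\,1\Big],\qquad\beta=2\theta\le2\epsilon,\qquad\gamma=\frac{8\epsilon}{\kappa c_0}.$$
For small $\epsilon$ we have $\gamma\le1/4$, so (N1) gives the required property of $y_-$.

Lemma 11 now shows that $\mathcal M_n\ge2\epsilon$ whenever $n\le\kappa\zeta D/4$. Since $D\ge\gamma^{-q}/2$, this threshold is at least a constant times $\epsilon^{1-q}/\tau$. The dimension used is at most $2\gamma^{-q}\le\epsilon^{-q}$.

#### B.2.3 The hinge loss

Let $\ell(a,y)=(1-ya)_+$. Here $\omega(t)=t/2$, so $\tau=2\epsilon$ for small $\epsilon$. Take $a=1$, $Q(+1)=3/4$ and $Q(-1)=1/4$. Moving the prediction from $1$ to $1+s$ increases the expected loss by $s/4$ when $s\ge0$, and by at least $|s|/2$ when $s<0$.

Lemma 11 therefore applies with $\kappa=\zeta=1/4$, $\beta=0$, $c_0=1$, $y_-=-1$ and $\gamma=16\epsilon$. It gives $\mathcal M_n\ge2\epsilon$ for $n\le\lfloor(16\epsilon)^{-q}\rfloor/64$. ∎

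### B.3 Proof of Theorem 3

Let $\kappa=c_0/6$ and $\delta_0=\kappa^2c_0^2/16$.

#### B.3.1 Choosing a triple that is flat at a smaller scale

We claim that there is a constant $K\ge1$ such that, for every sufficiently small $T$, some triple at a point $(a,T)$ satisfies
$$\sup_{z\in\mathbb R}\Delta_\gamma\ell_i(z)\le\delta_0\,\gamma\,\frac{\omega(T)}T\qquad\text{for }\gamma=T/K\text{ and }i\in\{0,+,-\}.\tag{9}$$

Under condition 2, take the point masses. Iterating the condition gives $\omega(\gamma)\le2^{-j}\gamma\,\omega(T)/T$ for $\gamma=T/K_0^j$. So $K=K_0^j$ works once $2^{-j}\le\delta_0$.

Under condition 1, take $a$ and $y_0$ from (N2) at scale $T/2$. Let $\mu_i$ be uniform on $[y_i-T/2,\,y_i+T/2]$. The slope conditions hold because $1/2+2T+T/2\le3/4$.

For a convex function $\phi$ with second derivative measure $\phi''$,
$$\Delta_t\phi(z)=\frac12\int(t-|s-z|)_+\,\phi''(ds).\tag{10}$$
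Hence $\Delta_T\phi(a-u)\ge\Delta_{T/2}\phi(a)$ whenever $|u|\le T/2$. Taking $\phi=\ell(\cdot,y_0)$ and averaging over $u$ gives
$$\Delta_T\ell_0(a)\ge c_0\,\omega(T/2)\ge c_0\,\omega(T)/4.$$
So we have a triple.

Applied to $\phi=\ell(\cdot,y_i)$, identity (10) also shows that $\phi''$ gives mass at most $4\omega(T)/T$ to any interval of length $T$. Thus $\ell_i''$ has a density bounded by $4\omega(T)/T^2$, and $\Delta_\gamma\ell_i\le2\gamma^2\omega(T)/T^2$. This proves (9) with $K=2/\delta_0$.

#### B.3.2 The prior and the comparator

Take $Q$ and $\theta$ from Lemma 10. The function $\ell_Q$ has a minimizer $a^*\in[a-T,a+T]$. Define
$$R^*(s)=\ell_Q(a^*+s)-\ell_Q(a^*),\qquad G(s)=(\ell_+-\ell_-)(a^*+s)-(\ell_+-\ell_-)(a^*).$$
Then $R^*\ge0$ and $|G(s)|\le2|s|$. If $|s|\ge2T$, then $|a^*+s-a|\ge|s|/2\ge T$, so Lemma 10 gives
$$R^*(s)\ge\frac{\theta|s|}{2T}\qquad\text{for }|s|\ge2T.\tag{11}$$

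Put $\rho=\kappa\theta/(4T)$. Then
$$\rho\le\frac\kappa4,\qquad\rho\le\frac{\omega(T)}T,\qquad c_0\rho\ge\delta_0\frac{\omega(T)}T.$$
For $\sigma\in\{\pm1\}$, define the label distribution
$$Q^\sigma=Q_0\,\mu_0+(Q_++\sigma\rho)\,\mu_++(Q_--\sigma\rho)\,\mu_-.$$
Under $Q^\sigma$, predicting $a^*+s$ in place of $a^*$ changes the expected loss by $R^*(s)+\sigma\rho\,G(s)$.

Let $D=\lfloor\gamma^{-q}\rfloor$ and draw independent uniform signs $\sigma_1,\dots,\sigma_D$. Let $X$ be uniform on $e_1,\dots,e_D$, and let the label at $e_j$ have law $Q^{\sigma_j}$.

The function $f(x)=a^*+\gamma\sum_j\sigma_jx_j$ belongs to $\mathcal F$. The slope conditions give $\sigma G(\sigma\gamma)\le-2c_0\gamma$ for both signs. By (9),
$$\mathbb E[L(f)-L(a^*)]\le\Delta_\gamma\ell_Q(a^*)-2c_0\rho\gamma\le-c_0\rho\gamma.\tag{12}$$

#### B.3.3 Bounding the gain of the learner

Let $\bar\sigma_j=\mathbb E[\sigma_j\mid\mathcal S]$. For every $s$,
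$$R^*(s)+\bar\sigma_j\rho\,G(s)\ge R^*(s)-2\rho|\bar\sigma_j||s|\ge-4\rho T|\bar\sigma_j|.$$
For $|s|\le2T$ this uses $R^*\ge0$. For $|s|\ge2T$ it uses (11) and $2\rho\le\theta/(2T)$. Hence
$$\mathbb E[L(\hat g)-L(a^*)]\ge-4\rho T\max_j\mathbb E|\bar\sigma_j|.\tag{13}$$

The quantity $\mathbb E|\bar\sigma_j|$ is the total variation distance between the laws of $\mathcal S$ given $\sigma_j=1$ and given $\sigma_j=-1$. By data processing and the $\chi^2$ bound applied to the mixture weights,
$$\mathrm{KL}(Q^{+1}\,\|\,Q^{-1})\le\frac{4\rho^2}{Q_+-\rho}+\frac{4\rho^2}{Q_-+\rho}\le\frac{16\rho^2}\kappa.$$
With the other signs fixed, the divergence between the two laws of the sample is $n/D$ times this divergence. Pinsker's inequality and convexity of total variation give
$$\mathbb E|\bar\sigma_j|\le\sqrt{\frac{8n\rho^2}{\kappa D}}\le\frac{c_0}{8K}\qquad\text{whenever}\qquad n\le\frac{\kappa c_0^2D}{512K^2\rho^2}.\tag{14}$$
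For these $n$, inequalities (12) and (13) yield
$$\mathcal M_n\ge\frac{c_0\rho\gamma}2\ge\frac{\delta_0\,\omega(T)}{2K}.$$

Finally, let $C=\lceil4K/\delta_0\rceil$ and $T=C\tau(\epsilon)$, which tends to zero with $\epsilon$. Lemma 12 gives $C\epsilon\le\omega(T)\le C^2\epsilon$, so $\mathcal M_n\ge2\epsilon$. Since $D\ge T^{-q}/2$ and $\rho\le\omega(T)/T$, the threshold in (14) is at least a constant times $\tau^{2-q}/\epsilon^2$. Since $\gamma\ge\tau\ge\epsilon$, the dimension is at most $\epsilon^{-q}$. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Theorem 6

By (N1), there is a distribution $Q$ on $\{y_+,y_-\}$ under which $\ell'(0,Y)$ has mean zero. Give the inputs $e_1,\dots,e_D$ independent fixed labels $Y_j\sim Q$, and put $\xi_j=\ell'(0,Y_j)\in[-1,1]$. By convexity,
$$\ell(s,Y_j)-\ell(0,Y_j)\ge s\,\xi_j\qquad\text{for all }s.\tag{15}$$
Let $\gamma=\frac34D^{-1/q}$. Consider the member of $\mathcal F$ with zero intercept and weight $\pm\gamma$ on the coordinates labeled $y_\pm$. On every input, its loss is smaller than that of the zero prediction by at least $c_0\gamma$.

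For the first statement, let $X$ be uniform on the $D$ inputs. Let $O$ be the set of coordinates seen in the sample, and let the learner return $\hat b+\langle\hat w,\cdot\rangle\in\mathcal F$. In (15), the unseen coordinates contribute zero in expectation. Since $|O|\le n$, Hölder's inequality gives
$$\mathbb E[L(\hat g)-L(0)]\ge-\frac1D\Big(\mathbb E\Big|\sum_{j\in O}\xi_j\Big|+n^{1/p}\Big)\ge-\frac{\sqrt n+n^{1/p}}D\ge-\frac{2n^{1/p}}D.$$
With $D=Cn$, the expected excess risk is at least $\big(\frac34c_0C^{-1/q}-2C^{-1}\big)n^{-1/q}$. The coefficient is positive for a large enough integer $C$.

For the second statement, take $D=n$ and present each input once. The prediction at $e_j$ is independent of $Y_j$. By (15), the expected loss of the learner is at least that of the zero prediction. Its expected average regret is therefore at least $\frac34c_0n^{-1/q}$. ∎

### C.2 Proof of Theorem 7

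The lower bounds follow by using diagonal matrices.

The upper bound uses $\mathcal X$ and $\mathcal F$ only through Lemma 8. In the proof of that lemma, define $x^{(i)}$ and $w^{(i)}$ by keeping the corresponding terms of the singular value decompositions of $x$ and $w$. Equip each block of $\mathbb H$ with the Frobenius inner product. The estimates of $\|\Phi(x)\|$ and $\|h\|$ involve only singular values, so they are unchanged. The approximation error is bounded as before, using
$$|\langle w-w^{(i)},x^{(i)}\rangle|\le\|w-w^{(i)}\|_{\mathrm{op}}\,\|x^{(i)}\|_{\mathrm{tr}}\le\gamma\,2^{-i(p-1)}\|x^{(i)}\|_{\mathrm{tr}}.$$
∎

## Appendix D. Auxiliary results

**Lemma 12.** *For every convex 1-Lipschitz loss, the following hold.*

1. *The modulus $\omega$ is convex, continuous and nondecreasing, with $0\le\omega(t)\le t$. In particular, $\omega(t)/t$ is nondecreasing.*
2. *For every integer $K\ge1$, $\ K\omega(t)\le\omega(Kt)\le K^2\omega(t)$.*
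3. *For $\epsilon\in(0,1]$, $\tau=\tau(\epsilon)$, and all $a,\delta,y$,*
$$\ell(a+\delta,y)\le\ell(a,y)+\delta\,\ell'(a,y)+4\epsilon+\frac{4\epsilon\,\delta^2}{\tau^2}.$$
4. *Under (N1), $\tau(\epsilon)\to0$ as $\epsilon\to0$, and $\omega(\tau(\epsilon))=\epsilon$ for all small $\epsilon$.*

**Proof.** Write $\phi=\ell(\cdot,y)$. The map $t\mapsto\Delta_t\phi(a)$ is convex, nonnegative, 1-Lipschitz, and zero at $t=0$. These properties pass to the supremum. This proves part 1 and the lower bound in part 2. The upper bound in part 2 follows from the identity
$$\Delta_{Kt}\phi(a)=\sum_{|i|<K}(K-|i|)\,\Delta_t\phi(a+it),$$
whose coefficients sum to $K^2$.

For part 3, convexity gives $\phi(a-\delta)\ge\phi(a)-\delta\phi'(a)$. Therefore
$$\phi(a+\delta)\le\phi(a)+\delta\phi'(a)+2\omega(|\delta|).$$
By parts 1 and 2,
$$\omega(|\delta|)\le(1+|\delta|/\tau)^2\,\omega(\tau)\le2\epsilon+2\epsilon\delta^2/\tau^2.$$

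For part 4, the function $\ell(\cdot,y_+)$ is nonnegative and nonconstant, so it is not affine. By (10), $\omega(t)>0$ for all $t>0$. The claim follows from continuity and monotonicity of $\omega$. ∎
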